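# A discrete separation theorem for convex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashiwabara–Okamoto (2003) introduced c-submodular functions on the extreme sets of a convex geometry and showed that they are exactly the functions for which the dual greedy algorithm works. We prove that Frank's discrete separation theorem holds for them on every finite convex geometry: if an integer-valued c-supermodular function lies below an integer-valued c-submodular function, then an integral vector lies between the two. Equivalently, the integer sum theorem for polymatroids extends to convex geometries. This is true although the polytope of separating vectors can have fractional vertices. The theorems of Menger and Dilworth and the matroid union theorem are special cases. We also show that the polyhedron of an integer-valued c-submodular function is a union of unimodular simplices, and that each of its bounded faces has a regular unimodular triangulation.

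**Key words:** Convex geometry; Discrete separation; Extreme set; Integer decomposition; Submodularity

## 1 Introduction

Since the work of Edmonds [7], submodular optimization has rested on two kinds of results. The greedy algorithm deals with one function. The intersection theorem, the sum theorem and Frank's separation theorem [10] deal with several functions at once. The greedy algorithm was carried over to the antichains of a poset by Faigle–Kern [8] and Krüger [18], and to the extreme sets of a convex geometry by Kashiwabara–Okamoto [17].

Less is known about results of the second kind. Faigle–Kern [9] proved an intersection theorem when the poset is a rooted forest, and Ando [1] showed that in this case the polyhedra are isomorphic images of ordinary submodular polyhedra. In this paper we prove the separation theorem and the sum theorem for all convex geometries. To our knowledge they are new even for general posets.

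A *convex geometry* on a non-empty finite set $E$ is a family $\mathcal L\subseteq 2^E$ that contains $\emptyset$ and $E$, is closed under intersection, and in which every member other than $E$ can be enlarged by one element to another member. Its members are the *convex sets*. We write $\tau(N)$ for the smallest convex set containing $N\subseteq E$. The *extreme set* of $A\in\mathcal L$ is
$$\mathrm{ex}(A)=\{a\in A: A\setminus\{a\}\in\mathcal L\},$$
and it satisfies $\tau(\mathrm{ex}(A))=A$ [6]. The family of all extreme sets is denoted by $\mathrm{ex}(\mathcal L)$. For instance, the order ideals of a poset form a convex geometry, called a *poset shelling*, whose extreme sets are the antichains.

For $X,Y\in\mathrm{ex}(\mathcal L)$, the following are again extreme sets:
$$X\vee Y=\mathrm{ex}(\tau(X\cup Y)),\qquad X\wedge Y=\mathrm{ex}(\tau(X)\cap\tau(Y)),$$
$$X\sqcap Y=(X\wedge Y)\cap(X\cup Y),\qquad X\diamond Y=(X\cap Y)\setminus(X\vee Y).$$
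Let $\chi^X$ be the characteristic vector of $X$, and put $\chi^e=\chi^{\{e\}}$. Following [17], a function $f:\mathrm{ex}(\mathcal L)\to\mathbb R$ with $f(\emptyset)=0$ is *c-submodular* if
$$f(X)+f(Y)\ge f(X\vee Y)+f(X\sqcap Y)+f(X\diamond Y)\tag{1.1}$$
whenever $\chi^X+\chi^Y=\chi^{X\vee Y}+\chi^{X\sqcap Y}+\chi^{X\diamond Y}$. This is ordinary submodularity for $\mathcal L=2^E$, and Krüger's b-submodularity for poset shellings. Non-negative combinations of c-submodular functions are c-submodular. We call $g$ *c-supermodular* if $-g$ is c-submodular, and we call $f$ *monotone* if $X\subseteq Y$ implies $f(X)\le f(Y)$.

Writing $x(X)=\sum_{e\in X}x(e)$, we define
$$P(f)=\{x\in\mathbb R^E: x(X)\le f(X)\text{ for all }X\in\mathrm{ex}(\mathcal L)\},\qquad P_+(f)=P(f)\cap\mathbb R^E_+ .$$

The *dual greedy algorithm* takes $c\in\mathbb R^E_+$ and starts with $T=E$. While $T\neq\emptyset$, it subtracts from $c$ the largest multiple of $\chi^{\mathrm{ex}(T)}$ that keeps $c$ non-negative, and deletes from $T$ an element of $\mathrm{ex}(T)$ whose entry is then zero. We use the following result.

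**Theorem 1.1** (Kashiwabara–Okamoto [17, Lemma 4.1 and Theorem 1.5]). *Every $c\in\mathbb R^E_+$ has a unique representation*
$$c=\sum_{i=1}^m\mu_i\,\chi^{\mathrm{ex}(A_i)}\tag{1.2}$$
*with $\mu_i>0$ and non-empty convex sets $A_1\subsetneq\dots\subsetneq A_m$, and the dual greedy algorithm finds it. If $f$ is c-submodular, then*
$$\max\{c\cdot x:x\in P(f)\}=\sum_{i=1}^m\mu_i f(\mathrm{ex}(A_i)).$$

Our main theorem is the following. For $\mathcal L=2^E$, its first part is Frank's theorem, and the other parts are the sum theorem for polymatroids (see [19, Chapter 46]).

**Theorem 1.2.** *Let $\mathcal L$ be a convex geometry on $E$.*

1. *Let $f,g:\mathrm{ex}(\mathcal L)\to\mathbb Z$, where $f$ is c-submodular, $g$ is c-supermodular and $g\le f$. Then there is $x\in\mathbb Z^E$ with $g(X)\le x(X)\le f(X)$ for all $X\in\mathrm{ex}(\mathcal L)$.*
2. *Let $f_1,\dots,f_k:\mathrm{ex}(\mathcal L)\to\mathbb Z$ be c-submodular. Then every integral $z\in P(f_1+\dots+f_k)$ is a sum $x_1+\dots+x_k$ of integral vectors $x_j\in P(f_j)$.*
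3. *If moreover every $f_j$ is monotone and $z\ge0$, then the $x_j$ can be chosen non-negative.*

Classically, the polytope of all separating vectors is integral by the intersection theorem. Here it need not be, even when $|E|=3$ (Example 5.1). Nor is Theorem 1.2 a formal consequence of greedy solvability (Example 5.2).

Our proof uses the maximal vectors of $P(f)$ instead. Each of them lies in a face that is built in layers. Once the earlier layers are fixed, the next one ranges over an ordinary base polytope, whose submodular function depends linearly on $f$ and on the earlier coordinates. We can therefore decompose $z$ one layer at a time.

The same description gives a geometric strengthening. A simplex with integral vertices $v_0,\dots,v_s$ is *unimodular* if the vectors $v_i-v_0$ generate all integral vectors in their linear span. A triangulation is *regular* if it is the projection of the lower faces of a lifting of its vertices.

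**Theorem 1.3.** *Let $\mathcal L$ be a convex geometry and let $f:\mathrm{ex}(\mathcal L)\to\mathbb Z$ be c-submodular. Then every bounded face of $P(f)$ has a regular unimodular triangulation, and $P(f)$ is a union of unimodular simplices. If $f$ is monotone, then $P_+(f)$ is also a union of unimodular simplices.*

Theorem 1.3 extends, and uses, the triangulation of base polytopes by Backman–Liu [2]. It also carries the integer Carathéodory theorem of Gijswijt–Regts [13] from polymatroids to convex geometries.

Faces of these polyhedra have been studied by Fujishige [12], and maximal vectors for posets by Krüger [18]. Fujishige [11] showed that Faigle–Kern's linear program is a submodular flow problem. Polytopes built in layers of intervals are treated by Haase–Paffenholz–Piechnik–Santos [16]. For the sum theorem in that setting, which goes back to Ikeda, see Curtis–Le–Lowen [3].

Section 2 collects the properties of greedy vectors that we need, and Section 3 proves Theorem 1.2. Section 4 contains a min-max formula, the proof of Theorem 1.3 and a polynomial-time algorithm. Section 5 gives the two examples mentioned above.

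## 2 Some properties of the greedy vectors

In this section $f$ is a real-valued c-submodular function. We begin with three standard facts.

**Lemma 2.1.**

1. *If $A\subseteq A'$ are convex, then $\mathrm{ex}(A')\cap A\subseteq\mathrm{ex}(A)$.*
2. *For every $N\subseteq E$ we have $\mathrm{ex}(\tau(N))\subseteq N$.*
3. *Singletons are extreme sets, and so are subsets of extreme sets.*

*Proof.* If $e\in\mathrm{ex}(A')\cap A$, then $A\setminus\{e\}=A\cap(A'\setminus\{e\})$ is convex. This proves 1. An element $e\in\mathrm{ex}(\tau(N))\setminus N$ would give a smaller convex set $\tau(N)\setminus\{e\}$ containing $N$. This proves 2.

The set $\mathrm{ex}(\tau(\{e\}))$ is non-empty, so it equals $\{e\}$ by 2. If $Y\subseteq\mathrm{ex}(A)$, then $Y\subseteq\mathrm{ex}(\tau(Y))$ by 1, and equality holds by 2. □

Since singletons are extreme sets, the recession cone of $P(f)$ is $-\mathbb R^E_+$. We say that $X\in\mathrm{ex}(\mathcal L)$ is *tight* for $x$ if $x(X)=f(X)$.

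In a maximal chain $\emptyset=A_0\subsetneq\dots\subsetneq A_n=E$ of $\mathcal L$, each $A_i$ arises from $A_{i-1}$ by adding one element [6], and this element belongs to $\mathrm{ex}(A_i)$. Hence the equations
$$x(\mathrm{ex}(A_i))=f(\mathrm{ex}(A_i))\qquad(i=1,\dots,n)$$
form a triangular system. Its unique solution is the *greedy vector* of the chain. The next lemma is contained in [17], and we derive it from Theorem 1.1 for convenience.

**Lemma 2.2.** *Every greedy vector belongs to $P(f)$, and every vertex of $P(f)$ is a greedy vector.*

*Proof.* Given a maximal chain, apply Theorem 1.1 to $c=\sum_i\chi^{\mathrm{ex}(A_i)}$. All the sets $\mathrm{ex}(A_i)$ must be tight for a maximizer, so the maximizer is the greedy vector.

A vertex is the unique maximizer of some $c$, and necessarily $c\ge0$. Extend the chain in (1.2) to a maximal chain. Its greedy vector is feasible and attains the maximum, so it is the given vertex. □

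For $A\in\mathcal L$, the convex subsets of $A$ form a convex geometry $\mathcal L_A$ on $A$. Its extreme sets are the members of $\mathrm{ex}(\mathcal L)$ contained in $A$, and the four operations on them are unchanged. So $f$ restricts to a c-submodular function $f_A$ on $\mathrm{ex}(\mathcal L_A)$. We define the face
$$K_A(f)=\{y\in P(f_A): y(\mathrm{ex}(A))=f(\mathrm{ex}(A))\}\subseteq\mathbb R^A ,$$
with the convention that $K_\emptyset(f)$ is the single point of $\mathbb R^\emptyset$.

The next lemma says that a greedy step can be taken from every point of this face, whether or not it is a vertex.

**Lemma 2.3.** *Let $A$ and $A'=A\cup\{b\}$ be convex, where $b\notin A$. Then every $y\in K_A(f)$ extends to a vector of $K_{A'}(f)$.*

*Proof.* The case $A=\emptyset$ is trivial, so let $A\ne\emptyset$. For $y\in\mathbb R^A$, let $\varphi(y)$ be its extension with
$$\varphi(y)(b)=f(\mathrm{ex}(A'))-y(\mathrm{ex}(A')\setminus\{b\}).$$
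The map $\varphi$ is affine. It sends greedy vectors of $f_A$ to greedy vectors of $f_{A'}$, and these lie in $K_{A'}(f)$ by Lemma 2.2.

The vertices of $K_A(f)$ are greedy vectors of $f_A$. Its recession cone consists of the non-positive vectors that vanish on $\mathrm{ex}(A)$. Thus any $y\in K_A(f)$ can be written as $\bar y-d$, where $\bar y$ is a convex combination of greedy vectors, $d\ge0$, and $d$ vanishes on $\mathrm{ex}(A)$. By convexity, $\varphi(\bar y)\in K_{A'}(f)$.

By Lemma 2.1 we have $\mathrm{ex}(A')\setminus\{b\}\subseteq\mathrm{ex}(A)$. Hence $\varphi(y)=\varphi(\bar y)-(d,0)$, and the non-negative vector $(d,0)$ vanishes on $\mathrm{ex}(A')$. Therefore $\varphi(y)\in K_{A'}(f)$. □

## 3 Proof of the main theorem

For a function $\rho:2^S\to\mathbb R$ with $\rho(\emptyset)=0$, put
$$B(\rho)=\{u\in\mathbb R^S: u(U)\le\rho(U)\text{ for all }U\subseteq S,\ u(S)=\rho(S)\}.$$
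When $\rho$ is submodular, this is its *base polytope*. We need the following classical facts.

**Proposition 3.1** ([7], [19, Chapters 44 and 46]). *Let $\rho,\rho_1,\dots,\rho_k$ be submodular functions on $2^S$ that vanish on $\emptyset$.*

1. *The vertices of $B(\rho)$ are the vectors $u$ such that $u(U)=\rho(U)$ for all initial segments $U$ of some ordering of $S$. Every edge is parallel to some $\chi^a-\chi^b$.*
2. *We have $B(\sum_j\rho_j)=\sum_jB(\rho_j)$. If the $\rho_j$ are integer-valued, then every integral vector of $B(\sum_j\rho_j)$ is a sum of integral vectors $u_j\in B(\rho_j)$.*

We call a pair $A\subsetneq A'$ of convex sets a *Boolean step* if $S=A'\setminus A$ is contained in $\mathrm{ex}(A')$. In this case $A\cup U$ is convex for every $U\subseteq S$, being the intersection of $A'$ and the convex sets $A'\setminus\{s\}$ with $s\in S\setminus U$. Moreover $U\subseteq\mathrm{ex}(A\cup U)$ by Lemma 2.1. For $y\in\mathbb R^A$ we define
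$$\rho_{f,y}(U)=f(\mathrm{ex}(A\cup U))-y(\mathrm{ex}(A\cup U)\cap A)\qquad(U\subseteq S).\tag{3.1}$$
This expression is linear in the pair $(f,y)$. The following is the key lemma.

**Lemma 3.2.** *Let $f$ be c-submodular, let $A\subsetneq A'$ be a Boolean step with $S=A'\setminus A$, and let $y\in K_A(f)$. Then $\rho_{f,y}$ is submodular, $\rho_{f,y}(\emptyset)=0$, and*
$$\{u\in\mathbb R^S:(y,u)\in K_{A'}(f)\}=B(\rho_{f,y}).\tag{3.2}$$

*Proof.* Write $\rho=\rho_{f,y}$, and let $\Phi$ be the left-hand side of (3.2). Since $\mathrm{ex}(A)$ is tight for $y$, we have $\rho(\emptyset)=0$. For $x=(y,u)$ and $U\subseteq S$,
$$f(\mathrm{ex}(A\cup U))-x(\mathrm{ex}(A\cup U))=\rho(U)-u(U).\tag{3.3}$$
Hence $\Phi\subseteq B(\rho)$.

Take an ordering $\sigma$ of $S$. Add the elements of $S$ to $A$ in this order, extending $y$ by Lemma 2.3 each time. We obtain a vector $u^\sigma\in\Phi$, and by (3.3) it satisfies $u^\sigma(U)=\rho(U)$ for every initial segment $U$ of $\sigma$.

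Given $U,V\subseteq S$, choose $\sigma$ so that $U\cap V$ and $U\cup V$ are initial segments. Then
$$\rho(U)+\rho(V)\ge u^\sigma(U)+u^\sigma(V)=u^\sigma(U\cap V)+u^\sigma(U\cup V)=\rho(U\cap V)+\rho(U\cup V).$$
So $\rho$ is submodular. By Proposition 3.1, the vertices of $B(\rho)$ are exactly the vectors $u^\sigma$. They lie in the convex set $\Phi$, and therefore $B(\rho)\subseteq\Phi$. □

A chain $\mathcal C:\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m=E$ of convex sets is *Boolean* if all its steps are Boolean. It defines the face
$$F_{\mathcal C}(f)=\{x\in P(f):\mathrm{ex}(A_i)\text{ is tight for all }i\}=\{x\in\mathbb R^E: x|_{A_i}\in K_{A_i}(f)\text{ for all }i\}.$$
A vector of $P(f)$ is *maximal* if none of its coordinates can be increased within $P(f)$. Equivalently, its tight sets cover $E$. In particular, every vector of $F_{\mathcal C}(f)$ is maximal. The next lemma gives the converse.

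**Lemma 3.3.** *Let $f$ be c-submodular. Then every maximal vector of $P(f)$ lies in $F_{\mathcal C}(f)$ for some Boolean chain $\mathcal C$.*

*Proof.* Let $x$ be maximal. Take a family of tight sets covering $E$, and let $c$ be the sum of their characteristic vectors. Then $c$ is strictly positive and $x$ maximizes $c$ over $P(f)$. Represent $c$ as in (1.2), and put $A_0=\emptyset$. By Theorem 1.1,
$$\sum_i\mu_i\,x(\mathrm{ex}(A_i))=c\cdot x=\sum_i\mu_i f(\mathrm{ex}(A_i)),$$
so every $\mathrm{ex}(A_i)$ is tight.

Since $c$ is strictly positive, every element lies in some $\mathrm{ex}(A_j)$. Hence $A_m=E$. If $e\in A_i\setminus A_{i-1}$ and $e\in\mathrm{ex}(A_j)$, then $j\ge i$, and Lemma 2.1 gives $e\in\mathrm{ex}(A_i)$. So the chain is Boolean. □

**Lemma 3.4.** *If $f$ is monotone, then every maximal vector of $P(f)$ is non-negative.*

*Proof.* Let $x$ be maximal, and let $X$ be a tight set containing $e$. Since $X\setminus\{e\}$ is an extreme set,
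$$x(e)=f(X)-x(X\setminus\{e\})\ge f(X)-f(X\setminus\{e\})\ge0.\qquad\square$$

*Proof of Theorem 1.2.* We first prove part 2. Put $f=\sum_jf_j$. Increase the coordinates of $z$ one after another, each as far as possible within $P(f)$. Every increment is the slack of some constraint and is therefore an integer. We reach an integral maximal vector $z'\ge z$. By Lemma 3.3, $z'\in F_{\mathcal C}(f)$ for a Boolean chain $\mathcal C:A_0\subsetneq\dots\subsetneq A_m$.

For $i=0,\dots,m$ we construct integral vectors $y^i_j\in K_{A_i}(f_j)$ such that
$$\sum_{j=1}^k y^i_j=z'|_{A_i},$$
and such that $y^i_j$ extends $y^{i-1}_j$ when $i\ge1$. There is nothing to do for $i=0$.

Let $i\ge1$, and consider the Boolean step $A_{i-1}\subsetneq A_i$ with $S=A_i\setminus A_{i-1}$. Write $y=z'|_{A_{i-1}}$ and $y_j=y_j^{i-1}$. Lemma 3.2 gives $z'|_S\in B(\rho_{f,y})$, and the linearity of (3.1) gives
$$\rho_{f,y}=\sum_{j=1}^k\rho_{f_j,y_j}.$$
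Each summand is integer-valued, and it is submodular by Lemma 3.2. By Proposition 3.1, $z'|_S=\sum_ju_j$ with integral $u_j\in B(\rho_{f_j,y_j})$. By (3.2), the vector $y_j^i=(y_j,u_j)$ lies in $K_{A_i}(f_j)$. This completes the construction.

We now have $z'=\sum_jx'_j$ with integral vectors $x'_j=y^m_j\in F_{\mathcal C}(f_j)$. Subtracting the non-negative vector $z'-z$ from $x'_1$ keeps it in $P(f_1)$. This proves part 2.

In part 3, every $x'_j$ is non-negative by Lemma 3.4. Since $0\le z\le\sum_jx'_j$, we can choose, coordinate by coordinate, integral vectors $x_j$ with $0\le x_j\le x'_j$ and $\sum_jx_j=z$. They satisfy $x_j\in P_+(f_j)$.

In part 1, the hypothesis says that $0\in P(f+(-g))$. By part 2 there is an integral $x\in P(f)$ with $-x\in P(-g)$, as required. □

Conversely, part 1 implies part 2. Apply it to $f_1$ and the c-supermodular function $X\mapsto z(X)-\sum_{j\ge2}f_j(X)$, and use induction on $k$.

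## 4 Consequences of the main theorem and its proof

### 4.1 A union theorem and some special cases

We call $I\subseteq E$ *$f$-independent* if $|I\cap X|\le f(X)$ for all $X\in\mathrm{ex}(\mathcal L)$.

**Theorem 4.1.** *Let $f_1,\dots,f_k:\mathrm{ex}(\mathcal L)\to\mathbb Z$ be monotone and c-submodular, and put $f=\sum_jf_j$. A set is a union $I_1\cup\dots\cup I_k$ of $f_j$-independent sets $I_j$ if and only if it is $f$-independent. The largest size of such a union is*
$$\min_{\mathcal X}\Bigl(\bigl|E\setminus\textstyle\bigcup\mathcal X\bigr|+\sum_{X\in\mathcal X}f(X)\Bigr),$$
*where $\mathcal X$ ranges over the families of pairwise disjoint extreme sets.*

*Proof.* Subsets of independent sets are independent, so the $I_j$ may be taken disjoint. The first assertion then follows from part 3 of Theorem 1.2. In the second assertion, the maximum is clearly at most the minimum.

For the reverse inequality we use a standard argument for total dual integrality (see [19, Chapter 5]). Let $c\in\mathbb Z^E_+$. The dual of $\max\{c\cdot x:x\in P(f),\ x\le\chi^E\}$ is
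$$\min\Bigl\{w(E)+\sum_Xf(X)\eta_X:\ w\ge0,\ \eta\ge0,\ w+\sum_X\eta_X\chi^X=c\Bigr\}.$$
In an optimal solution we may replace $\eta$ by the representation (1.2) of $c-w$, by Theorem 1.1. So $\eta$ may be restricted to the extreme sets of one chain. By Lemma 2.1, each element occurs in consecutive members of this sequence of extreme sets. The restricted constraint matrix is therefore totally unimodular, and the dual has an integral optimum. Hence the primal system is totally dual integral, and its polyhedron is integral.

Now take $c=\chi^E$. An integral dual optimum is a family $\mathcal X$ as in the statement. Let $x$ be an integral primal optimum, and put $I=\{e:x(e)=1\}$. Then $|I|\ge x(E)$, and
$$|I\cap X|=x(I\cap X)\le f(I\cap X)\le f(X)$$
for every extreme set $X$. So $I$ is $f$-independent and attains the minimum. □

Different convex geometries give different familiar theorems.

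**Example 4.2 (matroids and chains).** For $\mathcal L=2^E$ and matroid rank functions, Theorem 4.1 is the matroid union theorem. For a poset shelling we have $X\diamond Y=\emptyset$ [17, Lemma 4.4], so the function equal to $1$ on all non-empty antichains is c-submodular. Its independent sets are the chains. The two assertions of Theorem 4.1 become Dilworth's theorem [5] and Greene's theorem [14] on the largest union of $k$ chains.

**Example 4.3 (disjoint paths).** Take a digraph on $E\cup\{r\}$ in which every vertex is reachable from $r\notin E$. For $N\subseteq E$, let $\tau(N)$ consist of the vertices $v$ such that every $r$–$v$ path meets $N$. This defines the node-search convex geometry, in which $\mathrm{ex}(A)$ is the set of vertices of $A$ with an in-neighbour outside $A$. It follows that $X\wedge Y\subseteq X\cup Y$, and so $X\sqcap Y=X\wedge Y$.

For $t\in E$, let $g_t(X)$ be $1$ if $t\in\tau(X)$ and $0$ otherwise. This function is c-supermodular, because $g_t(X\sqcap Y)$ is the smaller of $g_t(X)$ and $g_t(Y)$, while $g_t(X\vee Y)$ is at least the larger.

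Suppose that no $X\subseteq E$ separates more than $|X|$ of the vertices $t_1,\dots,t_k$ from $r$. Applying Theorem 1.2 to $-\chi^E$ and the functions $-g_{t_j}$, we get $\chi^E=\sum_jx_j$ with $x_j$ integral and $x_j(X)\ge g_{t_j}(X)$ for all extreme sets $X$. The $x_j$ are non-negative, so their supports are disjoint. If $N$ is the zero set of $x_j$, then $\mathrm{ex}(\tau(N))\subseteq N$ shows that $t_j\notin\tau(N)$. Hence some $r$–$t_j$ path avoids $N$. These $k$ paths meet only in $r$, which is the fan form of Menger's theorem.

**Example 4.4 (Monge matrices).** Let $\mathcal L$ consist of the intervals of $\{1,\dots,n\}$. The extreme sets are the sets of size at most two. A matrix $G$ is *Monge* if $G_{ij}+G_{kl}\le G_{il}+G_{kj}$ whenever $i<k$ and $j<l$. For a symmetric Monge matrix, put $g(\{i,j\})=G_{ij}$ for $i\ne j$, and $g(\{i\})=G_{ii}/2$.

Then $g$ is c-supermodular. Nested intervals impose no condition. Two disjoint non-empty intervals impose one only if both are singletons, and it reads $G_{ii}+G_{ll}\le2G_{il}$. The intervals $[i,j]$ and $[k,l]$ with $i<k\le j<l$ impose the Monge inequality itself.

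Consequently, let $G\le H$ be symmetric integer matrices with even diagonals, such that $G$ and $-H$ are Monge. Then some integral vector $x$ satisfies $G_{ij}\le x(i)+x(j)\le H_{ij}$ for all $i,j$.

### 4.2 Unimodular triangulations and covers

We use the theorem of Backman–Liu [2, Corollary 3.6] that the base polytope of every integer-valued submodular function has a regular unimodular triangulation. The next lemma combines their perturbation argument (see also [2, Remark 3.4]) with the idea of the chimney construction in [16].

**Lemma 4.5.** *Let $Q$ be an integral polytope with a regular unimodular triangulation. For $q\in Q$, let $\rho_q$ be a submodular function on $2^S$ with $\rho_q(\emptyset)=0$. Suppose that each map $q\mapsto\rho_q(U)$ is affine with integer coefficients. Then*
$$Q'=\{(q,u):q\in Q,\ u\in B(\rho_q)\}$$
*is an integral polytope with a regular unimodular triangulation.*

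*Proof.* Every integral point of $Q$ is a vertex of its triangulation. Let $\omega$ be a height function inducing this triangulation, and let $T$ be a maximal simplex with vertices $v_0,\dots,v_s$. By Proposition 3.1, the part of $Q'$ over $T$ is
$$\mathrm{conv}\bigcup_i\bigl(\{v_i\}\times B(\rho_{v_i})\bigr).\tag{4.1}$$
In particular, $Q'$ is integral.

For each integral $v\in Q$, let $\omega_v$ induce a regular unimodular triangulation of $B(\rho_v)$, and let $\ell_v$ be a linear function on $\mathbb R^S$, to be chosen below. Give each integral point $(v,u)$ of $Q'$ the height
$$\omega(v)+\varepsilon\,\ell_v(u)+\varepsilon'\omega_v(u),\qquad 0<\varepsilon'\ll\varepsilon\ll1 .$$
The resulting regular subdivision is obtained by subdividing according to the three terms in turn [4, Section 2.3].

The first term produces the cells (4.1). A maximal cell produced by the second term has the form
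$$\mathrm{conv}\bigcup_i\bigl(\{v_i\}\times G_i\bigr).\tag{4.2}$$
Here $G_i$ is the face of $B(\rho_{v_i})$ minimizing $\ell_{v_i}-a$, for a linear function $a$ that does not depend on $i$. Let $L_i$ be the linear space parallel to $G_i$. If $d_i\in L_i$ and $\sum_id_i=0$, then
$$\sum_i\ell_{v_i}(d_i)=\sum_ia(d_i)=0.\tag{4.3}$$

There are finitely many choices of a simplex $T$ and faces $G_i$ whose spaces $L_i$ do not form a direct sum. For each of them, fix a non-zero tuple $(d_i)$ with $d_i\in L_i$ and $\sum_id_i=0$. Choose $(\ell_v)_v$ outside the finitely many hyperplanes $\sum_i\ell_{v_i}(d_i)=0$. By (4.3), the spaces $L_i$ then form a direct sum in every cell (4.2).

It follows that arbitrary affine functions on the sets $\{v_i\}\times G_i$ extend to a common affine function. Hence the third term subdivides (4.2) into the simplices
$$\mathrm{conv}\bigcup_i\bigl(\{v_i\}\times T_i\bigr),$$
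where $T_i$ is a maximal simplex of the triangulation of $G_i$ induced by $\omega_{v_i}$.

It remains to show that such a simplex is unimodular. Pick a vertex $u_i$ of each $T_i$. An integral vector parallel to the simplex has the form
$$\sum_{i\ge1}\beta_i\,(v_i-v_0,\ u_i-u_0)+(0,d),\qquad d\in L_0+\dots+L_s .$$
Since $T$ is unimodular, the $\beta_i$ are integers, and so $d$ is integral. Each $L_i$ is spanned by vectors of the form $\chi^a-\chi^b$, and all such vectors together form a totally unimodular system. Thus $d$ is a sum of integral vectors $d_i\in L_i$. Since $T_i$ is unimodular, $d_i$ is an integer combination of its edge vectors. This proves the lemma. □

We treat several functions at once. Let $f_1,\dots,f_k$ be integer-valued and c-submodular, let $\Lambda=\{\lambda\in\mathbb R^k_+:\sum_j\lambda_j=1\}$, and put $f_\lambda=\sum_j\lambda_jf_j$. Consider the polyhedra
$$\mathcal P=\{(\lambda,x):\lambda\in\Lambda,\ x\in P(f_\lambda)\},\qquad \mathcal P_+=\{(\lambda,x)\in\mathcal P:x\ge0\}.$$

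**Lemma 4.6.** *For every Boolean chain $\mathcal C$, the set $\{(\lambda,x):\lambda\in\Lambda,\ x\in F_{\mathcal C}(f_\lambda)\}$ is an integral polytope with a regular unimodular triangulation.*

*Proof.* Let the chain be $A_0\subsetneq\dots\subsetneq A_m$, and put
$$Q_i=\{(\lambda,y)\in\Lambda\times\mathbb R^{A_i}: y|_{A_h}\in K_{A_h}(f_\lambda)\text{ for all }h\le i\}.$$
Then $Q_0=\Lambda$ is a unimodular simplex, and $Q_m$ is the set in question. By Lemma 3.2,
$$Q_i=\{(\lambda,y,u):(\lambda,y)\in Q_{i-1},\ u\in B(\rho_{f_\lambda,y})\}.$$
By (3.1), $\rho_{f_\lambda,y}(U)$ is linear in $(\lambda,y)$ with integer coefficients. So Lemma 4.5 applies at every step. □

**Lemma 4.7.** *The polyhedron $\mathcal P$ is a union of unimodular simplices. If every $f_j$ is monotone, so is $\mathcal P_+$.*

*Proof.* Let $\mathcal R$ denote $\mathcal P$ in the first case and $\mathcal P_+$ in the second. We show that each $(\lambda,x)\in\mathcal R$ lies in a unimodular simplex contained in $\mathcal R$. We use induction on the number of elements that belong to no tight set of $x$ with respect to $f_\lambda$. If there are none, the claim follows from Lemmas 3.3 and 4.6, together with Lemma 3.4 when $\mathcal R=\mathcal P_+$.

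Otherwise take such an element $e$, and increase $x(e)$ until some extreme set $X\ni e$ becomes tight. Call the new vector $x'$. The old tight sets avoid $e$, so they remain tight. By induction, $(\lambda,x')$ lies in a unimodular simplex $T\subseteq\mathcal R$. Passing to a face, we may assume that it lies in the relative interior of $T$. Then the inequality for $X$ holds with equality throughout $T$.

For $p\in T$, let $p(e)$ denote its $e$-coordinate. Choose an integer $b$ such that $b\le x(e)$ and $b\le p(e)$ for all $p\in T$, taking $b=0$ if $\mathcal R=\mathcal P_+$. The polytope
$$W=\{(p,t):p\in T,\ 0\le t\le p(e)-b\}$$
has a unimodular triangulation. Indeed, this is Lemma 4.5 with $|S|=2$ and $\rho_p(U)=p(e)-b$ for $U\ne\emptyset$.

The map $(p,t)\mapsto p-t\,(0,\chi^e)$ sends $W$ into $\mathcal R$, and its image contains $(\lambda,x)$. On the affine hull of $W$ it has an affine inverse with integer coefficients, because $t$ is the slack of the inequality for $X$ at the image point. So it takes unimodular simplices to unimodular simplices, and one of these contains $(\lambda,x)$. □

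*Proof of Theorem 1.3.* Take $k=1$. The assertions on $P(f)$ and $P_+(f)$ are Lemma 4.7. Let $x$ be a relative interior point of a bounded face $F$ of $P(f)$. If some $e$ were in no tight set, then $F$ would contain $x-t\chi^e$ for all $t\ge0$. So $x$ is maximal, and by Lemma 3.3, $F$ is a face of some $F_{\mathcal C}(f)$. The triangulation of Lemma 4.6 restricts to $F$. □

As a consequence, the decomposition in Theorem 1.2 needs few distinct summands, however large the multiplicities are.

**Corollary 4.8.** *Let $f_1,\dots,f_k$ be integer-valued and c-submodular, and let $n_1,\dots,n_k$ be positive integers. Every integral $z\in P(\sum_jn_jf_j)$ can be written as*
$$z=\sum_{j=1}^k\sum_{x\in V_j}\nu_{j,x}\,x,$$
*where each $V_j\subseteq P(f_j)\cap\mathbb Z^E$ is affinely independent, the $\nu_{j,x}$ are positive integers with $\sum_{x\in V_j}\nu_{j,x}=n_j$, and $\sum_j|V_j|\le|E|+k$. If the $f_j$ are monotone and $z\ge0$, we may take $V_j\subseteq P_+(f_j)$.*

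*Proof.* Put $n=\sum_jn_j$. By Lemma 4.7, the point $(n_1,\dots,n_k,z)/n$ lies in the relative interior of a unimodular simplex in $\mathcal P$, or in $\mathcal P_+$ in the monotone case. This simplex has at most $|E|+k$ vertices. Each vertex consists of the $j$-th unit vector, for some $j$, and an integral vector of $P(f_j)$. By unimodularity, the barycentric coordinates of the point are multiples of $1/n$. Multiplying them by $n$ gives the $\nu_{j,x}$. □

### 4.3 Finding the decomposition

**Theorem 4.9.** *Let $\mathrm{ex}$ and the integer-valued c-submodular functions $f_1,\dots,f_k$ be given by oracles. Let $z\in\mathbb Z^E$, and let $M\ge2$ be a given bound on all $|f_j(X)|$ and $|z(e)|$. In time polynomial in $|E|$, $k$ and $\log M$, one can find either a decomposition as in part 2 of Theorem 1.2 or an extreme set $X$ with $z(X)>\sum_jf_j(X)$.*

*Proof.* Put $f=\sum_jf_j$. By Theorem 1.1 and Lemma 2.2 we can optimize linear functions over $P(f)$ in polynomial time. Hence we can also solve the separation problem for $P(f)$ [15, Chapter 6]. A separating vector $c$ is non-negative, and one of the sets in its representation (1.2) gives a violated inequality. This settles the case $z\notin P(f)$.

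If $z\in P(f)$, we compute the maximal vector $z'$ by one binary search per coordinate. For each $e$, an inequality violated by $z'+\chi^e$ gives, by integrality, a set that contains $e$ and is tight for $z'$. The proof of Lemma 3.3 then produces the Boolean chain.

In each of its steps we must split an integral vector $u\in B(\rho_1+\dots+\rho_k)$. The first summand is any integral point of
$$B(\rho_1)\cap\bigl(u-B(\rho_2+\dots+\rho_k)\bigr),$$
and the others are found in the same way. This is a polymatroid intersection problem, which is solvable in polynomial time [19, Chapter 47].

Finally, the partial vectors are restrictions of points of the polytopes $F_{\mathcal C}(f_j)$. The vertices of these polytopes are greedy vectors, which solve triangular $0/1$ systems. So all numbers have polynomial size. □

## 5 Summary and remarks

We have shown that the maximal vectors of a c-submodular polyhedron lie in faces built from layers of base polytopes. For integer-valued functions, this gives the discrete separation theorem, the sum theorem and a cover by unimodular simplices on every convex geometry. Two examples show the limits of these results.

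The first shows that the separation theorem has no weighted version: a best separating vector need not be integral.

**Example 5.1.** In Example 4.4 take $n=3$ and
$$G=\begin{pmatrix}0&0&1\\0&0&1\\1&1&0\end{pmatrix},\qquad H=\begin{pmatrix}2&1&1\\1&2&2\\1&2&2\end{pmatrix}.$$
Both $G$ and $-H$ are Monge. The separating vectors are described by
$$x(1)+x(3)=1,\qquad 0\le x(1)\le x(2),\qquad x(1)+x(2)\le1 .$$
They form the triangle with vertices $(0,0,1)$, $(0,1,1)$ and $(\frac12,\frac12,\frac12)$.

The second shows that the sum theorem can fail for other $0/1$ systems solved by a dual greedy algorithm. It is based on the well-known clutter $Q_6$ of the triangles of $K_4$ (see [20]).

**Example 5.2.** Let $E$ be the edge set of $K_4$. List the three perfect matchings, then the four triangles, then the six singletons. Let $f$ be $-1$ on matchings and triangles and $0$ on singletons. Let $P$ be defined by $x(X)\le f(X)$ for all listed sets $X$. In the dual greedy algorithm, replace $\mathrm{ex}(T)$ by the first listed set contained in $T$.

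The first three steps delete one edge of each matching, and the deleted edges form a triangle or a star. In the first case, let $\Delta$ be that triangle. In the second case the remaining edges form a triangle, and the fourth step deletes one of them. This edge forms a triangle $\Delta$ with two edges of the star. In both cases $-\chi^\Delta\in P$, and every set used by the algorithm is tight for it. By complementary slackness, the algorithm is optimal for every $c\ge0$.

On the other hand, $-\chi^E\in2P$. Writing it as a sum of two integral points of $P$ would partition $E$ into two classes, each meeting every matching and every triangle. Each class would contain one edge of every matching, so one class would be a triangle. The other class would miss this triangle, a contradiction.

Two questions remain. The triangulations in Theorem 1.3 are constructed one face at a time, and we have not shown that they can be made to agree on common faces. In particular, we do not know whether $P_+(f)$ has a unimodular triangulation for every monotone integer-valued c-submodular function. Also, Theorem 4.9 relies on the ellipsoid method. A combinatorial algorithm would give a common extension of the augmenting-path algorithms for disjoint paths, chain partitions and matroid union.

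## References

[1] K. Ando, Möbius functions of rooted forests and Faigle–Kern's dual greedy polyhedra, *IEICE Transactions on Fundamentals* **E86-A** (2003) 995–999.

[2] S. Backman and G. Liu, A regular unimodular triangulation of the matroid base polytope, arXiv:2309.10229.

[3] J. Curtis, T. Le and C. Lowen, On smooth combinatorial products of simplices, arXiv:2609.25181.

[4] J.A. De Loera, J. Rambau and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, Berlin, 2010.

[5] R.P. Dilworth, A decomposition theorem for partially ordered sets, *Annals of Mathematics* **51** (1950) 161–166.

[6] P.H. Edelman and R.E. Jamison, The theory of convex geometries, *Geometriae Dedicata* **19** (1985) 247–270.

[7] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, 69–87.

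[8] U. Faigle and W. Kern, Submodular linear programs on forests, *Mathematical Programming* **72** (1996) 195–206.

[9] U. Faigle and W. Kern, On the core of ordered submodular cost games, *Mathematical Programming* **87** (2000) 483–499.

[10] A. Frank, An algorithm for submodular functions on graphs, *Annals of Discrete Mathematics* **16** (1982) 97–120.

[11] S. Fujishige, A note on Faigle and Kern's dual greedy polyhedra, *Mathematical Programming* **88** (2000) 217–220.

[12] S. Fujishige, Dual greedy polyhedra, choice functions, and abstract convex geometries, *Discrete Optimization* **1** (2004) 41–49.

[13] D. Gijswijt and G. Regts, Polyhedra with the integer Carathéodory property, *Journal of Combinatorial Theory, Series B* **102** (2012) 62–70.

[14] C. Greene, Some partitions associated with a partially ordered set, *Journal of Combinatorial Theory, Series A* **20** (1976) 69–79.

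[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[16] C. Haase, A. Paffenholz, L.C. Piechnik and F. Santos, Existence of unimodular triangulations – positive results, *Memoirs of the American Mathematical Society* **270** (2021).

[17] K. Kashiwabara and Y. Okamoto, A greedy algorithm for convex geometries, *Discrete Applied Mathematics* **131** (2003) 449–465.

[18] U. Krüger, Structural aspects of ordered polymatroids, *Discrete Applied Mathematics* **99** (2000) 125–148.

[19] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[20] P.D. Seymour, The matroids with the max-flow min-cut property, *Journal of Combinatorial Theory, Series B* **23** (1977) 189–222.
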